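# Detecting the nonlinearity of errors-in-variables Wiener systems with band-limited inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How small a nonlinearity can be detected from $n$ noisy input–output samples of a Wiener system? We consider a stationary Gaussian input, Gaussian input noise, subexponential output noise of unknown law, and a Lipschitz nonlinearity with bounded $r$th derivative. Let the input occupy a fraction $\theta$ of the frequency band. If the output noise is i.i.d. apart from a Gaussian component, the smallest detectable distance from an affine function is $(\log n)^{-r(1/\theta-1/2)}$, up to a power of $\log\log n$. For non-Gaussian ARMA output noise the same holds when $\theta\ge(\sqrt5-1)/2$, and every $\theta<1$ improves on the white-input exponent $r/2$. The rates are attained by recursively computable cumulant tests that require no knowledge of the system. In contrast, when the input, the input noise and the linear block are nondegenerate at zero frequency, the nonlinearity cannot be estimated uniformly faster than $(\log n)^{-3r/2}$.

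*Keywords:* Wiener systems; Errors-in-variables; Input design; Cumulants; Minimax testing

## 1. Introduction

A Wiener system passes its input through a linear filter and then through a memoryless function $f$. Before estimating $f$, one wants to know whether the misfit of a linear model is distortion or noise (Schoukens, Vaes, & Pintelon, 2016). This is difficult when a random input is seen only through noise, because a fine ripple in $f$ then resembles additional output noise.

Mu and Chen (2013) studied such errors-in-variables (EIV) Wiener systems. They apply a white Gaussian input and leave the law of the output noise unspecified. They recover the linear block from input–output cumulants of orders two and three, and $f$ from a deconvolution kernel with bandwidth of order $(\log n)^{-1/2}$. They also note that the experimenter may choose the input. We ask whether another Gaussian input can reveal nonlinear behavior below this scale.

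The scale $(\log n)^{-1/2}$ is typical of normal measurement errors. For independent data and $r$ derivatives, the optimal regression rate is $(\log n)^{-r/2}$ (Fan & Truong, 1993), and logarithmic rates also govern testing in density deconvolution (Butucea, 2007). Fan and Masry (1992) extended the kernel theory to mixing data. Kulik (2008) found that long memory does not affect the optimal bandwidth in the supersmooth case. Specification tests for independent EIV data were given by Hall and Ma (2007) and Otsu and Taylor (2021). We know of no earlier result in which the exponent of the logarithm depends on the input spectrum.

The system considered here is

$$v_k=H(z)u_k^0,\qquad u_k=u_k^0+\eta_k,\qquad y_k=f(v_k)+\varepsilon_k, \tag{1}$$

where $z$ is the backward shift and $\{u_k,y_k,\ 1\le k\le n\}$ is observed. Its nonlinear distortion is

$$\Delta(f)\triangleq\min_{a,b}\big(\mathrm E(f(v_1)-av_1-b)^2\big)^{1/2}.$$

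Suppose that the input spectrum occupies a fraction $\theta$ of $[-\pi,\pi]$. Under H1–H5 below, we prove that the smallest uniformly detectable distortion is

$$(\log n)^{-r(1/\theta-1/2)} \tag{2}$$

up to a power of $\log\log n$ (Theorems 1 and 3). Thus white input gives the worst exponent, and halving the band triples it. Condition H5 requires the non-Gaussian part of the output noise to be i.i.d. Without H5 we attain the exponent $r\min\{1/\theta-1/2,\ 1/2+\theta\}$, which is optimal for $\theta\ge(\sqrt5-1)/2$ (Theorem 2). Theorem 4 limits how far a low-pass input can improve the estimation of $f$ itself.

The upper bounds come from counting. If many cumulants are small, the distortion must produce every pattern of values on $d$ consecutive samples. A band-limited signal has only about $\theta d$ degrees of freedom with which to produce them.

Several ingredients are borrowed. Cumulant tests of linearity are classical (Hinich, 1982), as is the dimension count for band-limited sequences (Slepian, 1978). The use of nearly $\log n$ moments is familiar from mixture estimation (Wu & Yang, 2020). We also use the sequential rounding of Babai (1986), and a triangular bound for Gaussian lattice sums of the kind used by Gentry, Peikert, and Vaikuntanathan (2008). The predictability of oversampled signals is exploited for a known folding nonlinearity by Ordentlich et al. (2018).

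Section 2 states the assumptions and the tests, and Section 3 collects auxiliary results. Sections 4 and 5 prove the upper and lower bounds. An example and concluding remarks follow in Sections 6 and 7.

## 2. Assumptions and recursive tests

### 2.1. Assumptions

Fix an integer $r\ge1$ and a constant $M\ge2$. A spectral density $S$ is normalized so that the variance is $\frac1{2\pi}\int_{-\pi}^\pi S$.

**H1** The sequences $u^0,\eta,\varepsilon$ are mutually independent. The first two are zero mean stationary Gaussian, with bounded spectral densities $S_0,S_\eta$. The filter $H(z)$ is causal, rational and stable, and is scaled so that $\mathrm Ev_k^2=1$.

**H2** There is a finite union $\Omega\subset[-\pi,\pi]$ of closed intervals, of total length $2\pi\theta>0$, such that $S_0=0$ outside $\Omega$ and $\int_\Omega\log(S_0S_\eta)>-\infty$.

**H3** $\varepsilon_k=\sum_{i\ge0}\psi_i\varsigma_{k-i}+\varepsilon_k'$, where $|\psi_i|\le Me^{-i/M}$. The $\varsigma_k$ are i.i.d. with zero mean and $\mathrm E|\varsigma_k|^j\le(Mj)^j$ for all $j\ge1$. The sequence $\varepsilon'$ is independent of $\varsigma$ and is zero mean stationary Gaussian, with spectral density at most $M$.

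**H4** The derivative $f^{(r-1)}$ is Lipschitz, and $|f(0)|$, $\|f'\|_\infty$ and $\|f^{(r)}\|_\infty$ are at most $M$.

**H5** $\psi_i=0$ for $i\ge1$.

White input with nondegenerate Gaussian ARMA input noise satisfies H2 with $\theta=1$. Condition H3 covers stable ARMA output noise with subexponential innovations. Condition H5 still allows Gaussian ARMA noise, i.i.d. noise of unknown law, and their sums.

The triple $(H,S_0,S_\eta)$ is fixed. Positive constants $c,C$ may depend on it and on $r,M$, and may change from line to line. All bounds are for sufficiently large $n$ and are uniform over H3 and H4.

### 2.2. The tests

Set

$$L\triangleq\log n,\qquad \lambda\triangleq\log L,\qquad D\triangleq\lfloor L/\lambda^2\rfloor,\qquad \ell\triangleq\lfloor L^2\rfloor .$$

For each monomial of degree at most $D$ in $u_1,y_1,\dots,u_\ell,y_\ell$, let $X_t$ be its translate by $t-1$ time steps. Estimate its mean by

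$$\mu_t=\mu_{t-1}-\tfrac1t(\mu_{t-1}-X_t),\qquad 1\le t\le n-\ell+1 .$$

Estimates of the joint cumulants are obtained by substituting the final values into

$$\operatorname{cum}(\xi_1,\dots,\xi_j)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\mathrm E\prod_{i\in I}\xi_i, \tag{3}$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$.

Among the cumulants of orders $3,\dots,D$, let $\mathcal C_1$ consist of those containing at least one input sample. Let $\mathcal C_2$ consist of those containing only outputs, not all taken at the same time.

* **Test A** declares $f$ nonaffine if some estimated cumulant in $\mathcal C_1\cup\mathcal C_2$ exceeds $n^{-1/4}$ in absolute value.
* **Test B** does the same with $\mathcal C_1$ alone.

Neither test uses $H$, the spectra, $\theta$, $r$ or $M$. Since $L^{CD}=n^{o(1)}$, each keeps $n^{o(1)}$ running averages.

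## 3. Auxiliary results

We use three standard facts.

* *Kolmogorov–Szegő formula.* For a stationary sequence with spectral density $S$, the mean square error of linear prediction from any finite past is at least $\exp(\frac1{2\pi}\int\log S)$.
* *Gaussian Poincaré inequality.* If $\xi$ is Gaussian with covariance at most $CI$, then $\operatorname{Var}F(\xi)\le C\,\mathrm E\|\nabla F(\xi)\|^2$.
* *Šidák's (1967) inequality.* A centered Gaussian vector satisfies $\Pr(\max_k|\xi_k|\le a)\ge\prod_k\Pr(|\xi_k|\le a)$.

**Lemma 1.** *Under* H1, H3 *and* H4*, with probability at least $1-n^{-1/4}$ all estimated cumulants are within $\frac12n^{-1/4}$ of their true values.*

**Proof.** The $L^j$ norms of $u_k$ and $y_k$ are at most $Cj$. Hence a monomial $X_t$ of degree $j\le D$ has $L^2$ norm at most $(CD)^j$. Its partial derivatives in the Gaussian variables $(u_k,v_k,\varepsilon_k')$ have $L^2$ norms at most $n^{o(1)}$.

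These variables have covariance at most $CI$, and each enters at most $\ell$ of the $X_t$. The Poincaré inequality gives $\mathrm E\operatorname{Var}(\sum_tX_t\mid\varsigma)\le n^{1+o(1)}$. Truncating $\{\psi_i\}$ after $\ell$ terms changes $X_t$ by at most $e^{-c\ell}$ in $L^2$, and makes the sequence $\mathrm E(X_t\mid\varsigma)$ $2\ell$-dependent. Thus every sample moment has variance at most $n^{-1+o(1)}$.

By Chebyshev's inequality and a union bound, all sample moments are within $n^{-1/3}$ of their means, except with probability at most $n^{-1/3+o(1)}$. Formula (3) enlarges these errors by a factor at most $L^{CD}=n^{o(1)}$. □

The proofs use the further parameters

$$J\triangleq\lfloor L/\lambda^4\rfloor,\qquad d\triangleq\lceil\lambda^5\rceil,\qquad \delta_0\triangleq\lambda^{17}/L,\qquad s_0\triangleq\delta_0\sqrt L .$$

Write $v=(v_1,\dots,v_d)$, and let $\Gamma$ be its covariance matrix.

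**Lemma 2.** *Under* H1 *and* H2 *there is a subspace $V\subset\mathbb R^d$ with $\dim V\le(\theta+C/\lambda)d$ and*

$$\Pr\big(\operatorname{dist}(v,V)>e^{-\lambda^2/20}\big)\le e^{-\lambda^7}.$$

**Proof.** Let $\iota^2=-1$, $k=\lceil d/\lambda\rceil$, $q=d-k$ and $\omega_j=2\pi j/q$. Put

$$p(\omega)=\Big(\frac{1+e^{\iota\omega}}2\Big)^k\frac1q\sum_{i=0}^{q-1}e^{\iota i\omega},\qquad p_j(\omega)=p(\omega-\omega_j).$$

These are polynomials in $e^{\iota\omega}$ of degree $d-1$, and $p_j(\omega_i)$ equals one for $i=j$ and zero otherwise. At least $(1-\theta-C/\lambda)d$ of the $\omega_j$ have circular distance at least $1/\lambda$ from $\Omega$.

Let $a=\sum a_jp_j$ be a combination over these indices whose vector of Fourier coefficients has unit norm. Then $|a_j|=|a(\omega_j)|\le\sqrt d$, so on $\Omega$

$$|a|^2\le d^3\cos^{2k}\big(1/(2\lambda)\big)\le d^3e^{-\lambda^2/4}\le e^{-\lambda^2/5}.$$

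By the Courant–Fischer theorem, at most $(\theta+C/\lambda)d$ eigenvalues of $\Gamma$ exceed $e^{-\lambda^2/5}$. Let $V$ be the span of their eigenvectors, and apply the Gaussian tail bound to the remaining coordinates. □

For $\delta_0\le\delta\le1$, let $m=\lceil\lambda^7/\delta\rceil$ and define

$$P_\delta(t)\triangleq\left(\frac{T_m(1+(\delta^2-t^2)/16)}{T_m(1+\delta^2/16)}\right)^2,$$

where $T_m$ is the Chebyshev polynomial. The degree of $P_\delta$ is $4m$, and the absolute values of its coefficients sum to at most $C^m$.

**Lemma 3.** *Let $\Pi=\prod_iP_{\delta_i}(t_i-\alpha_i)$ have at most $2d$ factors, where $\delta_i\in[\delta_0,1]$, $|\alpha_i|\le1$, and the random variables $t_i$ satisfy $\mathrm E|t_i|^J\le2^J$. Then $\Pi$ has degree $o(J)$, $\mathrm E\Pi^2\le2$, and*

$$4^{-d}\Pr\Big(|t_i-\alpha_i|\le\frac{\delta_i}{6\lambda^7}\ \ \forall i\Big)\le\mathrm E\Pi\le\Pr\big(|t_i-\alpha_i|\le\delta_i\ \ \forall i\big)+e^{-\lambda^7/3}. \tag{4}$$

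**Proof.** We have $P_\delta\ge0$ everywhere, $P_\delta(0)=1$, and $P_\delta\le1$ on $[-4,4]$. Bernstein's inequality gives $|P_\delta'|\le4m/\sqrt{15}$ on $[-1,1]$. Hence $P_\delta(t)\ge1/2$ for $|t|\le1/(3m)$, which proves the lower bound.

Since $T_m(1+\delta^2/16)\ge\frac12e^{m\delta/4}$, we have $P_\delta(t)\le4e^{-\lambda^7/2}$ for $\delta\le|t|\le4$. It remains to treat the event $t_*\triangleq\max|t_i|>3$. The degree of $\Pi^2$ is $\kappa=O(L/\lambda^5)=o(J)$, and $\Pi^2\le(Ct_*)^\kappa$ on this event. Therefore

$$\mathrm E[\Pi^2;\,t_*>3]\le C^\kappa3^{\kappa-J}\cdot2d\cdot2^J\le e^{-cJ}.$$

Both remaining assertions follow. □

## 4. Detectable nonlinearities

Let $g(x)=f(x)-ax-b$ be the residual that attains $\Delta(f)$. Then $a=\mathrm Ef'(v_1)$, so $g$ is $2M$-Lipschitz. Also $\mathrm Eg(v_1)=\mathrm Ev_1g(v_1)=0$. Put

$$w\triangleq\big(\mathrm Eg(v_1)^{2J}\big)^{1/(2J)}\ge\Delta(f),\qquad g(v)\triangleq(g(v_1),\dots,g(v_d)).$$

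The lemmas of this section assume H1–H4 and

$$\Delta(f)\ge L^{-r/\theta},\qquad\text{every true cumulant in }\mathcal C_1\text{ has absolute value at most }2n^{-1/4}. \tag{5}$$

Our aim is to bound $w$ from above. Call a polynomial *admissible* if its degree is at most $3J$ and the absolute values of its coefficients sum to at most $L^{CJ}$, for a fixed $C$.

**Lemma 4.** (a) *For admissible $P$ and $W$,*

$$\big|\mathrm E[P(g(v))W(v)]-\mathrm EP(g(v))\,\mathrm EW(v)\big|\le e^{-cD}.$$

(b) *Suppose also that* H5 *holds and that the cumulant bound in* (5) *extends to $\mathcal C_2$. Then for every admissible product $\prod_kP_k(x_k)$,*

$$\Big|\mathrm E\prod_kP_k(g(v_k))-\prod_k\mathrm EP_k(g(v_k))\Big|\le e^{-cD}.$$

**Proof.** Cumulants add over independent vectors, and Gaussian cumulants of order at least three vanish. So the cumulants in $\mathcal C_1$ are unchanged when $(u_k,y_k)$ is replaced by $(u_k^0,f(v_k))$. Under H5 the same is true of $\mathcal C_2$.

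By stationarity we may place our $d$ time indices at the end of the window of length $\ell$. Each $v_k$ is then a linear combination of the $u_j^0$ in the window, with bounded sum of absolute coefficients, plus a Gaussian remainder of standard deviation at most $e^{-c\ell}$.

By multilinearity, every cumulant of order $3,\dots,D$ containing entries of both $g(v)$ and $v$ is at most $n^{-1/5}$ in absolute value. Those of order two vanish, because $\mathrm Ev_jg(v_k)=\Gamma_{jk}\mathrm Ev_kg(v_k)=0$.

Now expand each moment as a sum, over partitions, of products of cumulants. Only partitions with a block meeting both vectors contribute to the difference in (a). Their total is at most $n^{-1/5}L^{CJ}\le e^{-cD}$.

For (b), multilinearity gives the same bound for the cumulants of $g(v)$ of orders $3,\dots,D$ that involve two different times. For order two, Mehler's formula gives

$$\mathrm Eg(v_j)g(v_k)=\sum_{i\ge2}\frac{f_i^2}{i!}\,(\Gamma_{jk})^i,\qquad f_i\triangleq\mathrm Ef(v_1)\mathrm{He}_i(v_1),$$

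where $\mathrm{He}_i$ is the Hermite polynomial. The number $f_i$ is the joint cumulant of $f(v_1)$ and $i$ copies of $v_1$, so $|f_i|\le n^{-1/5}$ for $2\le i<D$. Moreover $\sum f_i^2/i!\le C$. Since $\{v_k\}$ has a spectral density, $\sup_{k\ne0}|\mathrm Ev_0v_k|<1$.

Hence these covariances are at most $e^{-cD}$ in absolute value for $j\ne k$. The partition expansion proves (b), since $J\lambda=o(D)$. □

**Lemma 5.** *After changing the sign of $g$ if necessary,*

$$\mathrm EP_{\delta_0}\big(g(v_1)/w-\alpha\big)\ge L^{-C}\qquad\forall\alpha\in[1/4,1/2]. \tag{6}$$

*Moreover,*

$$|g'(x)|\le Cw^{1-1/r}\qquad\text{for almost all }|x|\le\sqrt J. \tag{7}$$

**Proof.** Lemma 4(a) gives $\mathrm E[(g(v_1)/w)^{2J}v_1^2]\le2$. Thus $\mathrm E[(g(v_1)/w)^{2J};|v_1|\le2]\ge1/2$, and $|g|\ge w/2$ somewhere in $[-2,2]$.

Suppose that $|g|>w/4$ throughout $[-3,3]$. Then $g$ has constant sign there, and

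$$|\mathrm Eg(v_1)|\ge\tfrac w4\Pr(|v_1|\le3)-w\Pr(|v_1|>3)^{1/2}>0,$$

a contradiction. So, after a sign change, $g([-3,3])\supset[w/4,w/2]$. As $g$ is Lipschitz and $w\ge L^{-C}$, the lower bound in (4) gives (6).

Next suppose that $|g(x)|>3w$ for some $|x|\le\sqrt J+1$. Then $|g|\ge2w$ on an interval of length at least $L^{-C}$ around $x$. This gives $1\ge4^JL^{-C}e^{-(\sqrt J+2)^2/2}$, which is false.

For $r\ge2$, the Landau–Kolmogorov inequality on an interval of length two states that

$$\|g'\|_\infty\le C\big(\|g\|_\infty+\|g\|_\infty^{1-1/r}\|g^{(r)}\|_\infty^{1/r}\big).$$

This proves (7) for $r\ge2$ and $w\le1$. In the other cases (7) follows from $|g'|\le2M$. □

For a pattern $\alpha\in[0.3,0.4]^d$, define

$$\Pi_{\alpha,\delta}(x)\triangleq\prod_{k=1}^dP_\delta\big(g(x_k)/w-\alpha_k\big).$$

The next lemma shows that all patterns can occur only if $w$ is small.

**Lemma 6.** *Let $\delta_0\le\delta\le1/60$. If $\mathrm E\Pi_{\alpha,\delta}(v)\ge e^{-C\lambda^6}$ for every pattern $\alpha$, then*

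$$w^{1/r}\le C\lambda^{20}L^{-1/2}\delta^{1/\theta-1}. \tag{8}$$

**Proof.** Let $W(v)=\prod_kP_{\delta_0}(v_k/\sqrt L)$. By (4) and Šidák's inequality, $\mathrm EW\ge e^{-C\lambda^6}$. By Lemma 4(a), $\mathrm E[\Pi_{\alpha,\delta}W]\ge e^{-C\lambda^6}$ with a larger $C$. The upper bound in (4) and Lemma 2 now show that there is a point $x^\alpha\in\mathbb R^d$ with

$$|x_k^\alpha|\le s_0,\quad |g(x_k^\alpha)/w-\alpha_k|\le\delta\quad\forall k,\qquad \operatorname{dist}(x^\alpha,V)\le e^{-\lambda^2/20}.$$

Let $\alpha$ run over a grid of spacing $3\delta$ with at least $(30\delta)^{-d}$ elements. For two different patterns, the values of $g$ differ by at least $\delta w$ in some coordinate. By (7), the two points are at least $c\delta w^{1/r}\ge L^{-C}$ apart.

Their projections on $V$ keep half of this separation and lie in a ball of radius $s_0\sqrt d$. Comparing volumes in $V$ gives

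$$(30\delta)^{-d/\dim V}\le1+\frac{Cs_0\sqrt d}{\delta w^{1/r}}.$$

The left side is at least two. It is also at least $c\delta^{-1/\theta}$, because $d/\dim V\ge1/\theta-C/\lambda$ and $\log(1/\delta)\le\lambda$. This proves (8). □

**Theorem 1.** *Assume* H1–H5*. There is $K=K(r,\theta)$ such that, for large $n$, Test A errs with probability at most $n^{-1/4}$ whenever $f$ is affine or*

$$\Delta(f)\ge(\log n)^{-r(1/\theta-1/2)}(\log\log n)^K. \tag{9}$$

**Proof.** For affine $f$ all cumulants in $\mathcal C_1\cup\mathcal C_2$ vanish, and Lemma 1 applies. Under (9), by the same lemma, it suffices to show that one of them exceeds $2n^{-1/4}$ in absolute value.

If none does, then (5) holds. Lemma 4(b) and (6) give

$$\mathrm E\Pi_{\alpha,\delta_0}(v)\ge L^{-Cd}-e^{-cD}\ge e^{-C\lambda^6}$$

for all patterns. Lemma 6 with $\delta=\delta_0$ yields

$$\Delta(f)^{1/r}\le w^{1/r}\le C\lambda^{3+17/\theta}L^{1/2-1/\theta}.$$

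This contradicts (9) for $K=21r/\theta$. □

Without H5, serial dependence of the output is no evidence of nonlinearity, and Lemma 4(b) is unavailable. We instead produce the patterns by shifting the internal signal.

**Lemma 7.** *Let $B\triangleq(J/\lambda)^{1/2}$. Suppose that $\|\tau\|\le L^C$ and $\tau^T\Gamma\tau\le B^2$, and put $a=\Gamma\tau$. Let $\Pi(x)$ be a product of at most $d$ factors $P_\delta(g(x_k)/w-\alpha_k)$ with $|\alpha_k|\le1$. Let $W(x)$ be either $1$ or $P_{\delta_0}(x_1/\sqrt L)$. Then*

$$\big|\mathrm E[\Pi(v+a)W(v)]-\mathrm E\Pi(v)\,\mathrm EW(v)\big|\le e^{-J},\qquad \mathrm E|g(v_k+a_k)/w|^J\le2^J .$$

**Proof.** Put $s^2=\tau^T\Gamma\tau$. The law of $v+a$ has density $\mathcal E=\exp(\tau^Tv-s^2/2)$ relative to that of $v$. Since $\mathrm E\mathcal E^2=e^{s^2}$, the second assertion follows from the Cauchy–Schwarz inequality.

The difference in the first assertion is the covariance of $\Pi(v)$ and $W(v-a)\mathcal E$. Let $\mathcal E_J$ be the Hermite expansion of $\mathcal E$ truncated at degree $J$. Then

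$$\mathrm E(\mathcal E-\mathcal E_J)^2=\sum_{j>J}s^{2j}/j!\le2(e/\lambda)^J.$$

As $|a_1|\le s\le\sqrt L$, Lemma 3 bounds the second moments of $\Pi(v)$, $W(v-a)$ and their product by two. Replacing $\mathcal E$ by $\mathcal E_J$ therefore changes the covariance by $o(e^{-J})$. Finally, $W(v-a)\mathcal E_J$ is admissible, so Lemma 4(a) applies. □

**Theorem 2.** *Assume* H1–H4*, and put $\gamma=\min\{1/\theta-1/2,\ 1/2+\theta\}$. There is $K=K(r,\theta)$ such that, for large $n$, Test B errs with probability at most $n^{-1/4}$ whenever $f$ is affine or*

$$\Delta(f)\ge(\log n)^{-r\gamma}(\log\log n)^K .$$

**Proof.** For affine $f$ the cumulants in $\mathcal C_1$ vanish. As in Theorem 1, it suffices to deduce $w^{1/r}\lesssim L^{-\gamma}$ from (5). Here $\lesssim$ allows a power of $\lambda$ depending only on $\theta$.

*Step 1: the level sets of $g$ have no long gaps.* Let $|t|\le B$ and $\alpha\in\{1/4,1/2\}$. Apply Lemma 7 with

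$$\tau=(t,0,\dots,0),\qquad \Pi(x)=P_{\delta_0}(g(x_1)/w-\alpha),\qquad W(x)=P_{\delta_0}(x_1/\sqrt L).$$

By (4) and (6), $\mathrm E[\Pi(v+a)W(v)]\ge L^{-C}$. The upper bound in (4) then gives a point $x$ with $|x-t|\le s_0$ and $|g(x)/w-\alpha|\le\delta_0$. By continuity,

$$g([t-s_0,t+s_0])\supset[0.3w,0.4w]\qquad\forall|t|\le B. \tag{10}$$

Together with (7), this gives $w^{1/r}\le Cs_0$ and settles the case $\theta=1$. From now on let $\theta<1$.

*Step 2: every pattern is nearly attained by a shift.* Put $b=B/(2\sqrt d)$ and $c_0=\exp(\frac1{2\pi}\int_\Omega\log(|H|^2S_0))$. Define $\sigma$ by

$$c_0b^{2\theta}\sigma^{2(1-\theta)}=s_0^2 .$$

Then $\sigma\ge L^{-C}$ and $\sigma^{1-\theta}\lesssim L^{-(1+\theta)/2}$. By the Kolmogorov–Szegő formula, all successive prediction error variances of the covariance matrix $Q=b^2\Gamma+\sigma^2I$ are at least $s_0^2$.

Given a pattern $\alpha$, construct $x_1,\dots,x_d$ in order. Let $\hat x_k$ be the linear predictor associated with $Q$, evaluated at $x_1,\dots,x_{k-1}$, with $\hat x_1=0$. Use (10) to choose $x_k$ such that

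$$|x_k-\hat x_k|\le s_0,\qquad g(x_k)=\alpha_kw.$$

To see that this is possible, let $Q_k$ be the leading $k\times k$ block of $Q$. Each step adds at most one to the quadratic form of $Q_k^{-1}$ at $(x_1,\dots,x_k)$. By induction and the Cauchy–Schwarz inequality, $\hat x_k^2\le(b^2+\sigma^2)d\le B^2$, as (10) requires. At the end, $x^TQ^{-1}x\le d$.

Set $\tau=b^2Q^{-1}x$ and $a=\Gamma\tau$. Then $x-a=\sigma^2Q^{-1}x$, and the last bound gives

$$\tau^T\Gamma\tau\le b^2d\le B^2,\qquad \|x-a\|\le\sigma\sqrt d,\qquad\|\tau\|\le b^2\sqrt d/\sigma\le L^C .$$

*Step 3: counting.* Let $\delta=\max\{\delta_0,\ \lambda^{10}\sigma w^{-1/r}\}$. If $\delta>1/60$, then $w^{1/r}\lesssim\sigma\lesssim L^{-1/2-\theta}$, and we are done.

Otherwise, on the event $\max_k|v_k|\le\sigma$, inequality (7) gives

$$|g(v_k+a_k)/w-\alpha_k|\le C\sigma\sqrt d\,w^{-1/r}\le\delta/(6\lambda^7)\qquad\forall k.$$

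By (4) and Šidák's inequality, $\mathrm E\Pi_{\alpha,\delta}(v+a)\ge e^{-C\lambda^6}$. Lemma 7 with $W=1$ removes the shift. Hence Lemma 6 applies, and (8) holds.

If $\delta=\delta_0$, then (8) gives $w^{1/r}\lesssim L^{1/2-1/\theta}$. In the remaining case, substituting for $\delta$ in (8) gives

$$w^{1/r}\lesssim L^{-\theta/2}\sigma^{1-\theta}\lesssim L^{-1/2-\theta}.\qquad\square$$

**Remark 1.** Run the tests at $n=2^j$. By the Borel–Cantelli lemma, under the assumptions of the corresponding theorem, each test almost surely makes only finitely many errors for every fixed $f$.

## 5. Lower bounds

In this section the observer may know $H,S_0,S_\eta$ and the entire two-sided sequence $u$. We now write $v=(v_1,\dots,v_n)$. Given $u$, this vector is Gaussian. Its conditional covariance $\Sigma$ is the Toeplitz matrix of the smoothing error spectrum

$$S\triangleq|H|^2\frac{S_0S_\eta}{S_0+S_\eta}\quad\text{on }\Omega,\qquad S\triangleq0\quad\text{elsewhere}.$$

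By H1 and H2, $\int_\Omega\log S>-\infty$.

**Lemma 8.** *Let $Q$ be the $n\times n$ Toeplitz matrix of a spectral density $s$, and let $G=\exp(\frac1{2\pi}\int\log s)\ge1$. Then*

$$\sum_{m\in\mathbb Z^n}e^{-m^TQm}\le(1+3e^{-G})^n .$$

**Proof.** The innovations decomposition gives

$$m^TQm=\sum_kG_k\Big(m_k+\sum_{j>k}b_{jk}m_j\Big)^2,$$

where $G_k\ge G$ by the Kolmogorov–Szegő formula. By Poisson summation, $\sum_je^{-G_k(j+t)^2}$ is largest at $t=0$, where it is at most $1+3e^{-G}$. Sum successively over $m_1,\dots,m_n$. □

**Theorem 3.** *Assume* H1 *and* H2*. For each large $n$ there are two systems satisfying* H3–H5*, one with $f=0$ and the other with*

$$\Delta(f)\ge c(\log n)^{-r(1/\theta-1/2)},$$

*whose data distributions have total variation distance tending to zero. Hence the two error probabilities of any test sum to at least $1-o(1)$.*

**Proof.** Let $N=C_1L^{1/\theta-1/2}$ and $A=N^{-r}$, with $C_1$ to be chosen. Let the $Z_k$ be i.i.d. complex variables with independent standard normal real and imaginary parts. Let the $U_k$ be i.i.d. uniform on $[0,2\pi]$ and independent of them. The two systems are

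$$f=0,\quad\varepsilon_k=A\cos U_k+\operatorname{Re}Z_k;\qquad\qquad f(x)=A\cos Nx,\quad\varepsilon_k=\operatorname{Re}Z_k.$$

Both satisfy H3–H5, and the second has $\Delta(f)\sim A/\sqrt2$. Their outputs are the real parts of $Y_k=Ae^{\iota U_k}+Z_k$ and $Y_k=Ae^{\iota Nv_k}+Z_k$, respectively. It suffices to compare these complex observations. Write $\mathrm E_0$ for expectation under the first system.

The density of $Ae^{\iota t}+Z_1$ relative to the law of $Ae^{\iota U_1}+Z_1$ is

$$\sum_{j\in\mathbb Z}\phi_j(Y)e^{\iota jt},\qquad \phi_j(Y)=\frac{I_{|j|}(A|Y|)}{I_0(A|Y|)}e^{-\iota j\arg Y}, \tag{11}$$

where $I_j$ is the modified Bessel function. We have $\phi_0=1$, and rotational symmetry makes the $\phi_j$ orthogonal under $\mathrm E_0$. For $j\ge0$ we have $I_j(x)\le(x/2)^jI_0(x)/j!$ and $\mathrm E_0|Y|^{2j}\le8^jj!$. Therefore

$$\mathrm E_0|\phi_j|^2\le(2A^2)^{|j|}\le e^{-2|j|}.$$

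Truncate (11) at $|j|\le R\triangleq\lceil2L\rceil$. Uniformly in $t$, this changes it by at most $2n^{-2}$ in $L^1$. Hence the likelihood ratio of the whole sample is within $(1+2n^{-2})^n-1=o(1)$, in $L^1$, of

$$\Lambda=\sum_{m\in\mathbb Z^n,\ \|m\|_\infty\le R}\mathrm E\big(e^{\iota Nm^Tv}\mid u\big)\prod_k\phi_{m_k}(Y_k).$$

For these $m$ we have $\|m\|_1\ge\|m\|^2/R$. Orthogonality gives

$$\mathrm E_0|\Lambda-1|^2\le\sum_{m\ne0}\exp\big\{-m^T(N^2\Sigma+I/R)m\big\}.$$

Apply Lemma 8 to $s=N^2S+1/R$. Its geometric mean satisfies

$$G\ge cN^{2\theta}R^{-(1-\theta)}\ge cC_1^{2\theta}L\ge2L$$

when $C_1$ is large. Thus $\mathrm E_0|\Lambda-1|^2\le(1+3n^{-2})^n-1\to0$. □

Theorems 1 and 3 establish the rate (2) under H1–H5. Theorems 2 and 3 establish it without H5 when $1/\theta-1\le\theta$, that is, when $\theta\ge(\sqrt5-1)/2$.

A ripple may be detectable even though its sign cannot be determined.

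**Theorem 4.** *Assume* H1 *and* H2*, and suppose that $S\ge c_1>0$ on $[-\omega_0,\omega_0]$ for some $\omega_0\in(0,\pi]$. Let the $\varepsilon_k$ be i.i.d. standard normal. For every estimator $\hat f$ there is an $f$ satisfying* H4 *such that*

$$\Pr\big(\|\hat f-f\|\ge c(\log n)^{-3r/2}\big)\ge\tfrac12-o(1),$$

*where $\|\cdot\|$ is the $L^2$ norm for the standard normal law.*

**Proof.** Let $N=C_2L^{3/2}$, $A=N^{-r}$ and $f_\pm(x)=\pm A\cos Nx$. Since $\|f_+-f_-\|\sim\sqrt2A$, it suffices to show that the two data distributions have total variation distance $o(1)$.

Let $\varphi$ be the standard normal density. For $|a|\le A$ write

$$\varphi(y-a)=\varphi(|y|+A)+p\,q_a(y),$$

where $p\asymp A$ does not depend on $a$, and $q_a$ is a probability density. Then $\|q_a-q_{a'}\|_1\le C|a-a'|/A$.

The outputs can therefore be generated as follows. Mark each time independently with probability $p$. Draw $y_k$ from $q_{f(v_k)}$ at marked times, and from a fixed density at the other times. Reveal the marks to the observer.

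Let $\nu=\lceil4L\rceil$. Convolve the indicator of $[-\omega_0/2,\omega_0/2]$ with $\nu$ uniform densities on $[-\omega_0/(2\nu),\omega_0/(2\nu)]$. The result is bounded by one, equals one at zero, and vanishes outside $[-\omega_0,\omega_0]$. Its Fourier coefficients form an even sequence $\kappa_i$ with $\sum\kappa_i=1$ and $|\kappa_i|\le(2\nu/(\omega_0|i|))^\nu$. Thus

$$\sum_{|i|>R}|\kappa_i|\le n^{-3}$$

for an integer $R\asymp L$.

Split the marked times into clusters at every gap longer than $2R$. Since $Rp\to0$, the probability that some cluster has more than $L$ points is at most $n(2Rp)^{\lfloor L\rfloor}=o(1)$. Fix marks with no such cluster. Extend the convex hull of each cluster by $R$ on both sides. This gives disjoint intervals $\mathcal I_j$, each of length at most $T=CL^2$.

Let the $\xi_j$ be independent $\mathcal N(0,c_1/T)$ variables, and put $\beta=\kappa*\sum_j\xi_j1_{\mathcal I_j}$. For every real vector $m$, the Cauchy–Schwarz inequality and Parseval's identity give

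$$\operatorname{Var}(m^T\beta)\le c_1\|\kappa*m\|^2\le m^T\Sigma m .$$

We may therefore write $v=v'+\beta$, with $(u,v')$ independent of $\{\xi_j\}$.

On cluster $j$ we have $\mathrm E|\beta_k-\xi_j|\le Cn^{-3}$. Replacing $\beta_k$ by $\xi_j$ at all marked times changes the data distribution by at most $CNn^{-2}$ in total variation. After this rep]acement, the outputs depend on the $\xi_j$ only through the phases $N\xi_j\bmod2\pi$.

By its Fourier series, each phase is within $Ce^{-c_1N^2/(2T)}\le Cn^{-2}$ of uniform in total variation, provided $C_2$ is large. For independent uniform phases, adding $\pi$ to all of them preserves their law and interchanges $f_+$ and $f_-$. □

## 6. Example

Take the linear block and the Gaussian noises from the example of Mu and Chen (2013):

$$H(z)\propto\frac{z-0.3z^2+1.2z^3}{1+0.2z+0.6z^2},\qquad S_\eta(\omega)=0.09\left|\frac{1+0.5e^{\iota\omega}}{1-0.7e^{\iota\omega}}\right|^2 .$$

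Add to their Gaussian ARMA output noise a subexponential component of unknown law. Let $f$ be Lipschitz ($r=1$), and let the input spectrum be flat on $|\omega|\le\pi\theta$ and zero elsewhere. The table gives the powers of $1/\log n$ in the detectable distortion.

| $\theta$ | $1$ | $4/5$ | $2/3$ | $1/2$ | $1/4$ |
|---|---|---|---|---|---|
| Added noise i.i.d. (Test A) | $1/2$ | $3/4$ | $1$ | $3/2$ | $7/2$ |
| Added noise ARMA (Test B) | $1/2$ | $3/4$ | $1$ | $\ge1$ | $\ge3/4$ |

Entries without an inequality sign are optimal. Since $H(1)\ne0$, Theorem 4 bounds the exponent for estimating $f$ by $3/2$ in every column. With i.i.d. added noise and $\theta<1/2$, detection is therefore strictly faster than estimation.

## 7. Conclusion

For EIV Wiener systems satisfying H1–H5, the minimax exponent for detecting nonlinearity is $r(1/\theta-1/2)$. Narrowing the input spectrum makes it arbitrarily large, and a single cumulant test attains it for all $r$ and $\theta$. The results are asymptotic. The powers of $\log\log n$ have not been optimized, and we make no claim about moderate sample sizes.

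Two questions remain open. One is the exact exponent for non-Gaussian colored output noise when $\theta<(\sqrt5-1)/2$. The other is the exact exponent for estimating $f$ from a band-limited input.
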